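\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{From Linear Control to Staircases:\\
A Sharp Transition in the Scalar Witsenhausen Counterexample at Large Variance}}
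\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the scalar Witsenhausen counterexample with fixed control weight $k$ and large prior variance $\sigma^2$, affine control is known to be suboptimal for every $k<2$, although it is second-variation stable for $k>2/e$. We show that neither number marks the point at which signalling becomes significant. As $\sigma\to\infty$ with $k$ fixed, the problem has a sharp transition at a third value $k_c$. It is defined by a transport--Fisher inequality on the line and satisfies $2/e<3/4<k_c<0.99$. For every $k<k_c$, the gain over affine control has a positive limit, and every optimal controller is a staircase on an interval $|x|\le c\sigma^2$: it is piecewise analytic and jumps in every window of a fixed length. For $k_c<k<2$, every optimal controller is analytic and exponentially close to linear on such an interval, and the gain is exponentially small in $\sigma^2$. We give a variational formula for the exponent at all but countably many $k$. The onset is abrupt: the guaranteed jump height does not shrink as $k\uparrow k_c$, and the limiting gain vanishes linearly up to a logarithm. The main tool is a rigidity theorem: for a flat prior, no continuous controller other than the identity can be a ground state. We also show, for every $\sigma$, that strict second-variation stability of a stationary linear controller implies its local optimality in the uniform norm.
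\end{abstract}

\noindent\textbf{Keywords:} Witsenhausen counterexample; decentralized control; optimal transport; Fisher information; quantization; phase transition.

\smallskip
\noindent\textbf{MSC 2020:} 93E20, 49Q22, 94A17, 82B26.

\section{Introduction}

When controllers have different information, an action can carry a message. Witsenhausen's counterexample~\cite{W} is the simplest model of this effect. One controller pays to move a Gaussian state, and a second must estimate the new state through noise. The good policies found numerically are staircases, which gather the state into clusters that the second controller can tell apart. Two basic questions are when this kind of signalling is worth its price, and why an optimizer that is free to choose a smooth map should quantize.

Two thresholds in the control weight $k$ have recently been found. Zhu~\cite{Z} showed that the near-identity linear controller becomes unstable to a fine ripple below a value $k_{\rm stab}$, which tends to $2/e\approx0.736$ as $\sigma\to\infty$. That paper asks whether the linear controller is locally, or even globally, optimal above $k_{\rm stab}$. Lu and Li~\cite{LL} then proved that affine control is optimal exactly above a value $k_\sigma$, which tends to $2$. Their improving policy acts only in the far tail of the prior. It does not show how much can be gained between the two thresholds, or what an optimal controller does to a typical state.

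We answer both questions for large variance. The answers are governed by a new threshold, strictly between the known ones.

\paragraph{Contributions.}
Except in the last item, $k$ is fixed and $\sigma\to\infty$.
\begin{itemize}
\item \emph{A sharp threshold for the gain.} There is a constant $k_c\in(3/4,\,0.99)$ such that the gain over affine control has a positive limit if and only if $k<k_c$. For $k_c<k<2$ the gain is exponentially small in $\sigma^2$ (Theorems~\ref{thm:kc} and~\ref{thm:gain}).
\item \emph{The same threshold for quantization.} For every $k<k_c$, all optimal controllers are staircases on an interval of length of order $\sigma^2$ about the origin. For $k_c<k<2$ they have no jump on such an interval (Theorem~\ref{thm:shape}).
\item \emph{An abrupt onset.} There is no intermediate range of $k$ in which smooth ripples persist in the optimizer. Staircases appear with jumps of nonvanishing height, while the linear controller is still stable.
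\item \emph{Local optimality.} For every $\sigma$, the strict form of Zhu's stability test implies strict local optimality in the uniform norm (Theorem~\ref{thm:local}).
\end{itemize}

The jumps come from two competing perturbations. For a flat prior, a continuous pattern is unstable to a ripple if $k\le2/e$, and unstable to a change of its own amplitude if $k>2/e$. Only a gap in the range of the controller can block these perturbations.

\paragraph{Organization.}
The rest of this section states the problem and the results. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:relative} studies the cost relative to linear control, and Section~\ref{sec:kc} bounds $k_c$. Section~\ref{sec:limits} constructs local limits of optimal controllers. Section~\ref{sec:stairs} proves the rigidity theorem and the staircase structure, and Section~\ref{sec:gain} determines the size of the gain. Section~\ref{sec:conclusion} lists open problems.

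\subsection{Formulation of the Problem}

\begin{definition}[Witsenhausen problem]
Let $X_0\sim P=\mathcal N(0,\sigma^2)$ and $N\sim\mathcal N(0,1)$ be independent, and let $k>0$. For measurable $f,g$ put $Y=f(X_0)$ and
\[
J(f,g)=k^2\,\E(Y-X_0)^2+\E\bigl(Y-g(Y+N)\bigr)^2 .
\]
Write $J(f)=\inf_gJ(f,g)$ and $J^\star=\inf_fJ(f)$. A minimizer $f$ is an \emph{optimal controller}. If $J_{\rm aff}$ is the least cost of an affine pair, the \emph{gain} is $\Delta(k,\sigma)=J_{\rm aff}-J^\star$.
\end{definition}

\subsection{Notation and Imported Facts}

We write $\phi_\tau$ for the $\mathcal N(0,\tau^2)$ density, $\phi=\phi_1$, and $\|\cdot\|$ for the norm of $L^2(\R)$. The mean of a periodic function is $\langle\cdot\rangle$. Positive constants $c,C$ may change from line to line and never depend on $\sigma$.

\begin{fact}[Existence and the affine optimum~\cite{W}]\label{f:exist}
An optimal controller exists. Moreover $J_{\rm aff}=\min_{\tau>0}\{k^2(\sigma-\tau)^2+\tau^2/(1+\tau^2)\}$. It is attained by $f_\tau(x)=\tau x/\sigma$ for a root $\tau\in(0,\sigma)$ of
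\begin{equation}\label{eq:foc}
k^2(\sigma-\tau)=\frac{\tau}{(1+\tau^2)^2}.
\end{equation}
\end{fact}

\begin{fact}[Score form of the decoder; see~\cite{Z,ET}]\label{f:score}
Let $\E Y^2<\infty$, let $p$ be the density of $Y+N$, and let $s=p'/p$. The best decoder is $g(z)=z+s(z)$, its error is $1-\int s^2p$, and $s(z)^2\le\E(Y-z)^2$.
\end{fact}

\begin{fact}[Best response; see~\cite{WV} and {\cite[\S2]{ET}}]\label{f:br}
Let $f$ be optimal, with score $s$. The risk
\begin{equation}\label{eq:risk}
\Psi(y)=\E\bigl(N+s(y+N)\bigr)^2=\int\bigl(z-y+s(z)\bigr)^2\phi(z-y)\,dz
\end{equation}
extends to an entire function. After a change on a null set, $f$ is nondecreasing, and for every $x$ the points $f(x)$ and $f(x\pm)$ minimize $y\mapsto k^2(x-y)^2+\Psi(y)$. In particular $F=\id+\Psi'/(2k^2)$ maps each of them to $x$.
\end{fact}

We always use this version of $f$.

\subsection{Main Results}

A \emph{weight} is a function $\pi(x)=c\exp(-\theta x-\gamma x^2/2)$ with $c>0$, $\theta\in\R$ and $\gamma\ge0$. The weight $\pi\equiv1$ is \emph{flat}. For a displacement $u:\R\to\R$ put
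\begin{equation}\label{eq:WI}
p_u(z)=\int\phi\bigl(z-x-u(x)\bigr)\pi(x)\,dx,\qquad
\cW(u)=\int u^2\pi,\qquad
\cI(u)=\int\Bigl[\Bigl(\log\frac{p_u}{p_0}\Bigr)'\Bigr]^2p_u .
\end{equation}
Thus $\cW$ is a transport cost and $\cI$ is a relative Fisher information.

\begin{definition}[Critical weight]
For $\pi(x)=e^{-\theta x}$, let $\kappa(\theta)$ be the supremum of $\sqrt{\cI(u)/\cW(u)}$ over bounded, compactly supported $u$ with $\cW(u)>0$. Set
\[
k_c=\kappa(0),\qquad \theta_k=\inf\{\theta\ge0:\kappa(\theta)>k\},\qquad \theta_k^-=\sup_{k'<k}\theta_{k'} .
\]
\end{definition}

So $k_c^2$ is the best constant in $\int(p_u')^2/p_u\le k_c^2\int u^2$ for the flat weight. The weight $e^{-\theta x}$ describes the Gaussian prior near the point $\theta\sigma^2$. Since $\theta_k$ is nondecreasing in $k$, we have $\theta_k^-=\theta_k$ for all but countably many $k$.

\begin{theorem}[Location of the threshold]\label{thm:kc}
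$3/4<k_c<0.99$. In particular $2/e<k_c<2$.
\end{theorem}

\begin{theorem}[Size of the gain]\label{thm:gain}
For every $k>0$ the limit $G(k)=\lim_{\sigma\to\infty}\Delta(k,\sigma)$ exists.
\begin{enumerate}
\item[(a)] $G(k)>0$ if and only if $k<k_c$. There is $c>0$ such that, for $k<k_c$ close enough to $k_c$,
\[
c\,\frac{k_c-k}{\log\bigl(1/(k_c-k)\bigr)}\ \le\ G(k)\ \le\ 1-\frac{k^2}{k_c^2}.
\]
The upper bound holds for all $k<k_c$.
\item[(b)] If $k_c<k<2$, then $0<\theta_k^-\le\theta_k<\infty$ and, as $\sigma\to\infty$,
\[
\exp\bigl(-\tfrac12\theta_k^2\sigma^2-o(\sigma^2)\bigr)\ \le\ \Delta(k,\sigma)\ \le\ \exp\bigl(-\tfrac12(\theta_k^-)^2\sigma^2+o(\sigma^2)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Shape of optimal controllers]\label{thm:shape}\leavevmode
\begin{enumerate}
\item[(a)] Let $0<k<k_c$. There are $\delta,R,c,n>0$ such that the following holds for all large $\sigma$, every optimal controller $f$, and every $|x|\le c\sigma^2$. On $[x-R,x+R]$ the map $f$ has a jump of height at least $\delta$, and it is real-analytic outside at most $n$ points. For each $k_0>0$, one value of $\delta$ serves all $k\in[k_0,k_c)$.
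\item[(b)] Let $k_c<k<2$ and $0<\theta<\theta_k^-$. There is $c>0$ such that, for all large $\sigma$, every optimal controller is real-analytic on $[-\theta\sigma^2,\theta\sigma^2]$. On this interval it is within $e^{-c\sigma^2}$ of the best linear controller.
\end{enumerate}
\end{theorem}

For $k\ge2$ the optimal controller is linear~\cite{LL}. Hence, for large $\sigma$, the number of jumps in $[-\sigma,\sigma]$ is of order $\sigma$ if $k<k_c$ and is zero if $k>k_c$.

\begin{theorem}[Local optimality of linear control]\label{thm:local}
There is a universal constant $C_0$ with the following property. Let $k,\sigma>0$, let $\tau$ be any positive root of~\eqref{eq:foc}, and put
\[
\Lambda_\tau=\max_{n\ge1}\frac{n^2\tau^{2n-2}}{(1+\tau^2)^{n+1}} .
\]
If $\|f-f_\tau\|_\infty\le1$, then
\[
J(f)-J(f_\tau)\ \ge\ \Bigl(\frac{k^2\sigma}{\tau}-\Lambda_\tau-C_0\|f-f_\tau\|_\infty\Bigr)\,\E\bigl(f(X_0)-f_\tau(X_0)\bigr)^2 .
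\]
\end{theorem}

The inequality $k^2\sigma/\tau\ge\Lambda_\tau$ is the Hermite test of~\cite[\S3.6]{Z}, and $\Lambda_\tau\to4/e^2$ as $\tau\to\infty$. So for $2/e<k<k_c$ and large $\sigma$, the best linear controller is a strict local minimizer that misses the optimal cost by a fixed amount.

\begin{remark}[Scope]
We do not find $k_c$ in closed form, and we do not quantify how large $\sigma$ must be. At $k=k_c$ we prove only that the gain tends to zero. The constants $R,c,n$ in Theorem~\ref{thm:shape}(a) depend on $k$, and we do not claim that the staircase is periodic.
\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{Affine versus nonlinear control.}
Witsenhausen~\cite{W} showed that affine control can be suboptimal, and Mitter and Sahai~\cite{MS} showed that quantizers can beat it by an unbounded factor. Wu and Verd\'u~\cite{WV} introduced the transport formulation and proved suboptimality for $k<0.564$ and large $\sigma$. Zhu~\cite{Z} diagonalized the second variation and found the constant $2/e$ and the critical wavenumber $\sqrt2$. That computation is our starting point, and it is the linear part of Lemma~\ref{lem:small}.

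\paragraph{Transport and Fisher information.}
Lu and Li~\cite{LL}, building on~\cite{CEP}, found the best constant in $\cI\le C\,\cW$ for a Gaussian weight. It tends to $4$ with the variance. Theorem~\ref{thm:kc} shows that the constant for the flat weight is less than $1$. Lemma~\ref{lem:identity} is their cost identity, and Step~2 in \S\ref{sec:exp} adapts their tail construction.

\paragraph{Staircases.}
Ajorlou and Jadbabaie~\cite{AJ} constructed locally optimal sloped quantizers for large $\sigma$ and suitable $k$. Quartz, Shevchenko, De Sterck and Liu~\cite{Q} gave a computer-assisted proof that optimal controllers have a staircase shape near the origin at $k=1/5$, $\sigma=5$. Etesami and Touri~\cite[\S1.4]{ET} report recent manuscripts of Zhang and of Ganz which state that optimal controllers have infinitely many jumps on $\R$. In Ganz's case the range of $k$ approaches $(0,2)$ as $\sigma$ grows. Theorem~\ref{thm:shape} decides, for large $\sigma$ and $k\ne k_c$, whether jumps occur where the prior has its mass.

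\paragraph{Variational methods.}
Local limits of minimizers, and decay estimates by hole filling, are standard tools in the calculus of variations. Proposition~\ref{prop:rigid} is in the spirit of the instability theorems for nonconstant equilibria of Casten and Holland~\cite{CH} and Matano~\cite{Ma}, although its proof is different.

\section{The Cost Relative to Linear Control}\label{sec:relative}

\subsection{An Exact Identity}

\begin{lemma}[{cf.\ \cite[Lemma 4]{LL}}]\label{lem:identity}
Let $\tau>0$ solve~\eqref{eq:foc}, let $f\in L^2(P)$, and put $u(x)=f(\sigma x/\tau)-x$. For the weight $\phi_\tau$,
\[
J(f)-J(f_\tau)=\cE_\sigma(u):=\frac{k^2\sigma}{\tau}\,\cW(u)-\cI(u).
\]
\end{lemma}

\begin{proof}
Let $\rho^2=1+\tau^2$, $X=\tau X_0/\sigma$ and $Z=Y+N$. Since $\E[Zs(Z)]=-1$,
\[
\cI(u)=\E\bigl(s(Z)+Z/\rho^2\bigr)^2=\E s(Z)^2-2\rho^{-2}+\rho^{-4}(\E Y^2+1).
\]
By Fact~\ref{f:score}, $J(f)+\cI(u)$ equals $\E[k^2(Y-X_0)^2+\rho^{-4}Y^2]$ plus a term independent of $f$. Equation~\eqref{eq:foc} says that $k^2+\rho^{-4}=k^2\sigma/\tau$. Completing the square gives $(k^2\sigma/\tau)\E(Y-X)^2$ plus a constant, which is identified by taking $u=0$.
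\end{proof}

\subsection{Locality}

Fix a weight $\pi$. Under $\E_z$, let $N$ have density $n\mapsto\pi(z-n)\phi(n)/p_0(z)$. This law is Gaussian, with variance $1/(1+\gamma)\le1$ and mean
\[
\vartheta(z)=\frac{\theta+\gamma z}{1+\gamma}=-\frac{p_0'(z)}{p_0(z)} .
\]
Inside $\E_z$ we write $u$ for $u(z-N)$, and we set $\xi=N-\vartheta(z)$ and $L=e^{uN-u^2/2}$. The ratio $a_u=p_u/p_0$ then satisfies
\begin{equation}\label{eq:a}
a_u(z)=\E_zL,\qquad a_u'(z)=\E_z[L(u-\xi)],\qquad \cI(u)=\int i_u\,p_0,\quad\text{where }i_u=\frac{(a_u')^2}{a_u}.
\end{equation}
For $h\ge0$ we also have
\begin{equation}\label{eq:fubini}
\int\E_z[h(z-N,N)]\,p_0(z)\,dz=\iint h(x,n)\,\pi(x)\phi(n)\,dx\,dn .
\end{equation}

\begin{lemma}[Locality]\label{lem:loc}
Let $|u|,|\tilde u|\le M$. The following hold with $C=C(M)$.
\begin{enumerate}
\item[(i)] For every weight, $a_u+1/a_u+|a_u'|\le Ce^{C|\vartheta|}$, and
\[
|i_u-i_{\tilde u}|(z)\le Ce^{C|\vartheta(z)|}\,\E_z\bigl[|u-\tilde u|e^{C|N|}\bigr],\qquad
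\int|i_u-i_{\tilde u}|\,p_0\le C\int|u-\tilde u|\,e^{C|\vartheta|}\pi .
\]
\item[(ii)] For the flat weight and a bounded interval $B$, put $e_B(y)=e^{-\dist(y,\partial B)}$. Then
\[
\int\bigl|i_u-i_{u\one_B}-i_{u\one_{B^c}}\bigr|\le C\int u^2e_B .
\]
\item[(iii)] If in addition $|B|\ge1$ and $u^B$ is the periodic extension of $u|_B$, then
\[
\Bigl|\int_Bi_u-\cI(u\one_B)\Bigr|+\Bigl|\int_Bi_{u^B}-\cI(u\one_B)\Bigr|\le C\int|u|\,e_B .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bounds on $a_u$ and $|a_u'|$ follow from~\eqref{eq:a}. Jensen's inequality gives $a_u\ge\exp(-M\E_z|N|-M^2/2)$. As functions of $u\in[-M,M]$, both $L$ and $L(u-\xi)$ are Lipschitz with constant $C(1+|\vartheta|)e^{C|N|}$. This gives the pointwise bound for $a_u-a_{\tilde u}$ and $a_u'-a_{\tilde u}'$, and hence for $i_u-i_{\tilde u}$. To integrate it, use~\eqref{eq:fubini} and $|\vartheta(x+n)|\le|\vartheta(x)|+|n|$.

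(ii) For the flat weight the pointwise bounds just proved are at most $C\,\Gamma*|u-\tilde u|$, where $\Gamma(x)=e^{-x^2/4}$. Put $u_1=u\one_B$ and $u_2=u-u_1$. At each $z$, the values of $(a,a')$ for the displacements $0,u_1,u_2,u$ are the corners of a parallelogram. It lies in a convex set $\{a\ge1/C,\ |a'|\le C\}$, on which $(a')^2/a$ has bounded second derivatives. The integrand in (ii) is therefore at most $C(\Gamma*|u_1|)(\Gamma*|u_2|)$. Its integral is at most
\[
C\iint_{B\times B^c}\bigl(u(y)^2+u(y')^2\bigr)e^{-(y-y')^2/8}\,dy\,dy'\le C\int u^2e_B .
\]

(iii) Compare $i_{u_1}$ with $i_u$ on $B$ and with $i_0=0$ off $B$. This bounds the first term. The same argument applies to $u^B$, and a geometric sum gives $\int|u^B|e_B\le C\int_B|u|e_B$.
\end{proof}

\subsection{Small Displacements}

\begin{lemma}\label{lem:small}
Let $\pi=\phi_\tau$ and $\Lambda=\Lambda_\tau$, or let $\pi\equiv1$ and $\Lambda=4/e^2$. There is a universal $C_0$ such that $\cI(u)\le(\Lambda+C_0\epsilon)\cW(u)$ whenever $|u|\le\epsilon\le1$.
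\end{lemma}

\begin{proof}
\emph{Step 1: the linear part.} Put
\[
\ell_u(z)=\E_z[u(1-N\xi)]=-\Bigl(\frac{\phi'*(u\pi)}{p_0}\Bigr)'(z).
\]
We claim that $\int\ell_u^2p_0\le\Lambda\cW(u)$. For the flat weight, $\ell_u=-\phi''*u$ and $\max_\omega\omega^2e^{-\omega^2/2}=2/e$. For $\pi=\phi_\tau$ we have $p_0=\phi_\rho$ with $\rho^2=1+\tau^2$. The identity $\He_n(x/\tau)\phi_\tau=(-\tau)^n\phi_\tau^{(n)}$ shows that $u=\He_{n-1}(x/\tau)$ gives $\ell_u=n\tau^{n-1}\rho^{-n-1}\He_{n-1}(z/\rho)$. The claim follows by orthogonality.

\emph{Step 2: the remainder.} We have $|L-1|\le C|u|e^{2|N|}$ and $|L-1-uN|\le Cu^2e^{2|N|}$. Since $\E_z\xi=0$,
\[
a_u'-\ell_u=\E_z\bigl[(L-1)u-(L-1-uN)\xi\bigr].
\]
With $T(z)=\E_z[|u|e^{2|N|}(1+|\xi|)]$ we get $|\ell_u|\le T$ and $|a_u'-\ell_u|\le C\epsilon T$. By Jensen's inequality, $1/a_u\le e^{\epsilon(|\vartheta|+2)}\le1+\epsilon e^{|\vartheta|+2}$. Hence
\[
i_u\le\ell_u^2+C\epsilon\,e^{|\vartheta|}T^2 .
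\]
Now $|\vartheta|\le|N|+|\xi|$, so the Cauchy--Schwarz inequality gives
\[
e^{|\vartheta|}T^2\le\E_z\bigl[u^2e^{N^2/4}\bigr]\;\E_z\bigl[e^{5|N|-N^2/4}e^{|\xi|}(1+|\xi|)^2\bigr]\le C\,\E_z\bigl[u^2e^{N^2/4}\bigr].
\]
The constant is universal, because $5|n|-n^2/4$ is bounded above and $\xi$ is a centered Gaussian of variance at most one. By~\eqref{eq:fubini}, the last expectation integrates against $p_0$ to $\sqrt2\,\cW(u)$.
\end{proof}

Lemmas~\ref{lem:identity} and~\ref{lem:small} prove Theorem~\ref{thm:local}. Since $\Lambda_\tau\to4/e^2<0.542$, we can also fix a universal $\epsilon_0\in(0,1]$ such that
\begin{equation}\label{eq:small}
|u|\le\epsilon_0\quad\Longrightarrow\quad\cI(u)\le0.55\,\cW(u),
\end{equation}
both for the flat weight and for $\phi_\tau$ with $\tau$ large.

\section{The Critical Weight}\label{sec:kc}

This section proves Theorem~\ref{thm:kc}. The weight is flat throughout.

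\subsection{A Pattern That Beats Every Small Ripple}

Applying Lemma~\ref{lem:loc}(iii) on long intervals gives
\begin{equation}\label{eq:per}
\langle i_u\rangle\le k_c^2\langle u^2\rangle\qquad\text{for every bounded periodic }u .
\end{equation}
Take $\omega^2=1.9$ and $v(y)=\frac4{3\omega}\sin\omega y+\frac1{6\omega}\sin2\omega y$. Then $1+v'=\frac23(1+\cos\omega y)^2$, so $\id+v$ is an increasing bijection. Let $\id+u$ be its inverse. A change of variables gives
\[
\langle u^2\rangle=\langle v^2(1+v')\rangle=\langle v^2\rangle=\frac{65}{72\,\omega^2},\qquad
p_u(z)=1+c_1\cos\omega z+c_2\cos2\omega z,
\]
where $c_1=\frac43e^{-0.95}=0.51565\ldots$ and $c_2=\frac13e^{-3.8}=0.00745\ldots$. For $\psi(z)=\sin\omega z-\frac14\sin2\omega z$,
\[
\langle p_u'\psi\rangle=-\frac\omega2\Bigl(c_1-\frac{c_2}2\Bigr),\qquad
\langle p_u\psi^2\rangle=\frac12\Bigl(\frac{17}{16}-\frac{c_1}4-\frac{c_2}2\Bigr).
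\]
By Cauchy--Schwarz, $\langle i_u\rangle\ge\langle p_u'\psi\rangle^2/\langle p_u\psi^2\rangle$. Hence
\[
k_c^2\ \ge\ \frac{36\,\omega^4}{65}\cdot\frac{(c_1-c_2/2)^2}{17/16-c_1/4-c_2/2}\ >\ 1.999\cdot\frac{0.5119^2}{0.93}\ >\ 0.563\ >\ \frac9{16}.
\]

\subsection{An Upper Bound from the Heat Flow}

Let $u$ be bounded and compactly supported, with $\cI(u)>0$.

\emph{Step 1: the transport cost.} Put $v(y)=\int(\one\{x+u(x)\le y\}-\one\{x\le y\})\,dx$. The image of Lebesgue measure under $\id+u$ is $1+v'$, in the sense of distributions. At least $|v(y)|$ units of mass cross $y$ from one side. So the set $S_y$ of all $x$ that cross $y$ satisfies $\int_{S_y}2|x-y|\,dx\ge v(y)^2$. Integrating over $y$ gives $\|u\|^2\ge\|v\|^2$.

\emph{Step 2: a differential inequality.} For $t>0$ let $w_t=\phi_{\sqrt t}'*v$, which is a Schwartz function. Then $p=1+w_t$ is positive and solves $\partial_tp=p''/2$. Put $I(t)=\int(p')^2/p$, so that $I(1)=\cI(u)$. The classical integration by parts of McKean~\cite{Mc} gives $-I'(t)=\int p\,[(\log p)'']^2$. Write $p=r^3$. Since $\int(r')^2r''=0$,
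\[
-I'=9\int\frac{(rr''-(r')^2)^2}{r}=9\int\frac{[(rr')']^2}{r},\qquad
I=9\int r(r')^2=9\int(1-r)(rr')' .
\]
By Cauchy--Schwarz, $I^2\le-I'\int9r(1-r)^2$. Moreover $9r(1-r)^2\le\frac32(1-r^3)^2$, because
\[
(1+r+r^2)^2-6r=\bigl(r^2+r-\tfrac12\bigr)^2+3\bigl(r-\tfrac12\bigr)^2 .
\]
Therefore $(1/I)'\ge\frac23\|w_t\|^{-2}$, and so $1/I(1)\ge\frac23\int_0^1\|w_t\|^{-2}dt$.

\emph{Step 3: integration in time.} For a probability density $\varrho$ on $[0,1]$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
I(1)\le\frac32\int_0^1\varrho(t)^2\|w_t\|^2dt\le\frac32\,\|v\|^2\sup_{\lambda>0}m(\lambda),\qquad m(\lambda)=\lambda\int_0^1\varrho(t)^2e^{-\lambda t}dt .
\]
The function $\mu(\lambda)=\lambda^2/(e^\lambda-1)$ is maximal at the root $\lambda_0=1.5936\ldots$ of $\lambda=2(1-e^{-\lambda})$. Its maximum is $\mu_0=\lambda_0(2-\lambda_0)<0.648$. Take $\varrho(t)\propto e^{\lambda_0t}$. By Cauchy--Schwarz, $m\ge\mu$, with equality at $\lambda_0$. Thus $m-\mu_0$ vanishes at $\lambda_0$ together with its derivative.

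Now $(m(\lambda)-\mu_0)/\lambda$ is the Laplace transform of $\varrho^2\one_{[0,1]}-\mu_0$, which changes sign at most twice. By Descartes' rule for Laplace transforms~\cite[Part V, Ch.~1]{PS}, it has at most two positive zeros, counted with multiplicity. So $m-\mu_0$ never changes sign, and it is negative near $0$. We conclude that $k_c^2\le\frac32\mu_0<0.972<0.99^2$. This completes the proof of Theorem~\ref{thm:kc}.\qed

\section{Local Limits of Optimal Controllers}\label{sec:limits}

\subsection{A Uniform Bound on the Control}

\begin{lemma}\label{lem:apriori}
Let $\Theta>0$, and let $k$ range over a compact subset of $(0,\infty)$. There is $M$ such that, for all large $\sigma$, every optimal controller satisfies $|f(x)-x|\le M$ for $|x|\le\Theta\sigma^2$.
\end{lemma}

\begin{proof}
The conditional cost $V(x)=\min_y\{k^2(x-y)^2+\Psi(y)\}$ is at least $k^2(f(x)-x)^2$, so it suffices to bound $V$. Since $\Psi\ge0$, the function $\sqrt V$ is $k$-Lipschitz. Let $H>k^2$, and suppose that the closed set $A=\{V\ge H\}$ meets $[-\Theta\sigma^2,\Theta\sigma^2]$. We show that $H$ is bounded.

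\emph{Step 1: a competitor.} Put $d(x)=\dist(x,A)$. Let $\tilde s(z)$ be the projection of $s(z)$ onto $[-d(z),d(z)]$. Use the decoder $z+\tilde s(z)$, and let $\tilde\Psi$ be its risk. Send $x$ to a nearest point of $A$ if $d(x)\le1$, and to $f(x)$ otherwise.

\emph{Step 2: states near $A$ save.} For $y\in A$ we have $|\tilde s(y+N)|\le|N|$, so $\tilde\Psi(y)\le4$. A state with $d(x)\le1$ now pays at most $k^2+4$. Before, it paid at least $(\sqrt H-k)^2$.

\emph{Step 3: other states lose little.} If $|N|\le d(y+N)$, the projection does not increase $|N+s(y+N)|$. Otherwise $|N|>d(y)/2$ and $|N+\tilde s(y+N)|\le2|N|$. Hence
\[
\tilde\Psi(y)\le\Psi(y)+4\,\E\bigl[N^2;\,|N|>d(y)/2\bigr].
\]
For $x\notin A$ and $x'\in A$ we have $V(x)<V(x')\le k^2(x'-f(x))^2+\Psi(f(x))$. This gives $|x-f(x)|\le d(f(x))$, and so $d(f(x))\ge d(x)/2$. A state with $d(x)>1$ therefore loses at most $Ce^{-d(x)^2/40}$.

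\emph{Step 4: comparison.} By optimality,
\begin{equation}\label{eq:H}
\bigl[(\sqrt H-k)^2-k^2-4\bigr]\,P(d\le1)\le C\int e^{-d^2/40}\,dP .
\end{equation}
Let $\mathcal Z$ be the set of integers $n$ for which $[n,n+1]$ meets $A$. Then $P(d\le1)\ge\sum_{\mathcal Z}P([n,n+1])$. Also $e^{-d(x)^2/40}\le C\sum_{\mathcal Z}e^{-(x-n)^2/50}$, so the right side of~\eqref{eq:H} is at most $C\sum_{\mathcal Z}\phi_{\sqrt{\sigma^2+25}}(n)$.

A term with $|n|\le(\Theta+1)\sigma^2$ is at most $C(\Theta)P([n,n+1])$. The other terms sum to at most $\exp(-\frac12(\Theta+1)^2\sigma^2+o(\sigma^2))$, whereas $P(d\le1)\ge\exp(-\frac12\Theta^2\sigma^2-o(\sigma^2))$. For large $\sigma$ the bracket in~\eqref{eq:H} is thus bounded by a constant depending only on $\Theta$.
\end{proof}

From now on $\tau$ is an optimal root of~\eqref{eq:foc}, $f$ is an arbitrary optimal controller, and
\[
u_\sigma(x)=f(\sigma x/\tau)-x .
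\]
By Lemma~\ref{lem:identity}, $\min\cE_\sigma=\cE_\sigma(u_\sigma)=-\Delta$. Since $J_{\rm aff}<1$, we have $\sigma-\tau<1/k$, and then~\eqref{eq:foc} gives $\sigma/\tau=1+O(\sigma^{-4})$. So $u_\sigma$ is bounded, uniformly in large $\sigma$, on each range $|x|\le\Theta\sigma^2$.

Given $\Theta>0$, let $\bar u_\sigma=u_\sigma\one_{\{|x|\le2\Theta\sigma^2\}}$. For large $\sigma$,
\begin{equation}\label{eq:trunc}
\cE_\sigma(\bar u_\sigma)\le-\Delta+e^{-\Theta^2\sigma^2}.
\end{equation}
To see this, keep the optimal decoder of $f$. Its risk satisfies $\Psi(y)\le C(y^2+\sigma^2)$ by Fact~\ref{f:score}. The truncation therefore raises the cost by at most $C\int_{|x|>2\Theta\sigma^2}(x^2+\sigma^2)\phi_\tau(x)\,dx$.

\subsection{Ground States}

\begin{definition}
Let $\pi(x)=e^{-\theta x}$. A bounded function $u$, with $\id+u$ nondecreasing, is a \emph{ground state} for $(k,\theta)$ if the following hold.
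\begin{enumerate}
\item[(G1)] $\int(i_{\tilde u}-i_u)p_0\le k^2\int(\tilde u^2-u^2)\pi$ for every bounded $\tilde u$ that equals $u$ outside a bounded set.
\item[(G2)] For every $x$, the point $x+u(x)$ minimizes $y\mapsto k^2(x-y)^2+\Psi_u(y)$. Here $\Psi_u$ is given by~\eqref{eq:risk} with $s=p_u'/p_u$.
\end{enumerate}
A ground state with $\theta=0$ is called \emph{flat}.
\end{definition}

By Lemma~\ref{lem:loc}(i), the score of a ground state is bounded. So $\Psi_u$ is entire and bounded on $\R$. By (G1), the zero function can be a flat ground state only if $k\ge k_c$. Whenever $\id+u$ is nondecreasing, we also have
\begin{equation}\label{eq:mono}
\int_{x-1}^{x+1}u^2\ \ge\ \tfrac13\min\{|u(x)|,1\}^3 .
\end{equation}

\begin{lemma}[Compactness]\label{lem:compact}\leavevmode
\begin{enumerate}
\item[(i)] Let $\sigma_j\to\infty$ and $x_j/\sigma_j^2\to\theta$. Along a subsequence, $u_{\sigma_j}(x_j+\cdot)$ converges pointwise to a ground state $u$ for $(k,\theta)$. The risks $\Psi_j(x_j+\cdot)$ converge to $\Psi_u$ locally uniformly in $\mathbb C$.
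\item[(ii)] A uniformly bounded sequence of flat ground states with $k_j\to k>0$ has a subsequence that converges in the same sense to a flat ground state for $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\Theta>|\theta|$, and let $u_j=\bar u_{\sigma_j}(x_j+\cdot)$. Lemma~\ref{lem:apriori} and Helly's theorem give a bounded pointwise limit $u$ with $\id+u$ nondecreasing. The weights $\phi_{\tau_j}(x_j+\cdot)/\phi_{\tau_j}(x_j)$ have parameters $(x_j/\tau_j^2,\tau_j^{-2})\to(\theta,0)$. By~\eqref{eq:a}, the functions $a_{u_j}$, $a_{u_j}'$ and $i_{u_j}$ converge pointwise.

Let $\tilde u$ be bounded and equal to $u$ off a bounded interval $B$. Let $\tilde u_j$ equal $\tilde u$ on $B$ and $u_j$ elsewhere. By~\eqref{eq:trunc}, this replacement lowers $\cE_{\sigma_j}$ by at most $e^{-\Theta^2\sigma_j^2}=o(\phi_{\tau_j}(x_j))$. Divide by $\phi_{\tau_j}(x_j)$. By Lemma~\ref{lem:loc}(i), the integrands $|i_{\tilde u_j}-i_{u_j}|p_0$ are dominated by $Ce^{C|z|}\int_B\phi(z-x)\,dx$. In the limit we obtain (G1).

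Next consider the score $s_j$ of the untruncated controller on $|z|\le\frac32\Theta\sigma_j^2$. By monotonicity, states with $|x|>2\Theta\sigma_j^2$ contribute $O(e^{-c\sigma_j^4})$ to the observation density and its derivative there, with or without truncation. The density itself is at least $e^{-C\sigma_j^2}$. So on this range $s_j$ differs by $o(1)$ from the score of $\bar u_{\sigma_j}$, which is bounded by Lemma~\ref{lem:loc}(i). Outside this range we use Fact~\ref{f:score}. Together these give $|s_j(x_j+z)|\le C(1+|z|)$, and $s_j(x_j+\cdot)\to p_u'/p_u$ pointwise. The convergence of the risks follows from~\eqref{eq:risk}. Since $(\sigma_j/\tau_j-1)x_j\to0$, Fact~\ref{f:br} passes to the limit and gives (G2).

(ii) The argument is the same, with a fixed weight and no truncation.
\end{proof}

Let $u$ be a flat ground state with $|u|\le M$, and let $B$ be a bounded interval. Taking $\tilde u=u\one_{B^c}$ in (G1) and using Lemma~\ref{lem:loc}(ii) gives
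\begin{equation}\label{eq:cacc}
k^2\int_Bu^2\le\cI(u\one_B)+C(M)\int u^2e_B .
\end{equation}

\begin{lemma}[Decay]\label{lem:decay}
Let $u$ be a flat ground state with $|u|\le M$.
\begin{enumerate}
\item[(i)] If $k\ge3/4$ and $|u|\le\epsilon_0$ on $(x-D,x+D)$, then $\int u(y)^2e^{-\alpha|y-x|}dy\le Ce^{-\alpha D/2}$. Here $\alpha\in(0,\frac12]$ and $C$ depend only on $M$.
\item[(ii)] If $k>k_c$, or if $k\ge3/4$ and $|u|\le\epsilon_0$ everywhere, then $u\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $b=0.01$. For $R<D$, inequalities~\eqref{eq:small} and~\eqref{eq:cacc} give
\[
b\int_{|y-x|\le R}u^2\le C\int u(y)^2e^{-||y-x|-R|}\,dy .
\]
Integrate against $\alpha e^{-\alpha R}\,dR$ over $(0,D)$. With $S=\int u(y)^2e^{-\alpha|y-x|}dy<\infty$, this yields
\[
b\int u(y)^2\bigl(e^{-\alpha|y-x|}-e^{-\alpha D}\bigr)_+dy\le4C\alpha S .
\]
Choose $\alpha\le\frac12$ with $4C\alpha\le b/2$. Then
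\[
\frac S2\le M^2\int\min\{e^{-\alpha|y|},e^{-\alpha D}\}\,dy\le\frac{4M^2}{\alpha}\,e^{-\alpha D/2}.
\]

(ii) If $k>k_c$, the same proof works for every $D$ with $b=k^2-k_c^2$. In both cases let $D\to\infty$ and use~\eqref{eq:mono}.
\end{proof}

\section{Why Optimal Controllers Quantize}\label{sec:stairs}

\subsection{No Continuous Pattern Is a Ground State}

\begin{proposition}[Rigidity]\label{prop:rigid}
For every $k>0$, a continuous flat ground state is identically zero.
\end{proposition}

\begin{proof}
Let $u\not\equiv0$ be a continuous flat ground state. Write $p=p_u$ and $s=p'/p$. The functions $p$, $1/p$ and $s$ are bounded.

\emph{Step 1: two-sided variations.} The map $f=\id+u$ is onto $\R$. By (G2), $F=\id+v$ is a left inverse of $f$, where $v=\Psi_u'/(2k^2)$. So $F=f^{-1}$ is increasing and analytic, and $F'$ vanishes only on a discrete set. The function $v=-u\circ F$ is bounded and not identically zero, and $p=\phi*F'=1+\phi'*v$.

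Let $\eta$ be smooth, with compact support in $\{F'>0\}$, and put $h=\phi'*\eta$. For small $t$ of \emph{either} sign, $F+t\eta$ is an increasing bijection. Its inverse $\id+u_t$ has $p_{u_t}=p+th$. A change of variables gives
\[
\int(u_t^2-u^2)=\int\bigl[(v+t\eta)^2(1+v'+t\eta')-v^2(1+v')\bigr]=\int\bigl[(v+t\eta)^2-v^2\bigr],
\]
since the cubic terms form the derivative of a compactly supported function. Expanding (G1) to second order in $t$, we obtain
\begin{align}
2k^2\int v\eta&=\int(2sh'-s^2h),\label{eq:first}\\
k^2\int|\eta|^2&\ge\int\frac{|h'-sh|^2}{p}.\label{eq:second}
\end{align}
The set $\{F'>0\}$ has full measure. By density, \eqref{eq:first} holds for all $\eta\in L^1$ and~\eqref{eq:second} for all $\eta\in L^2$. Adding the inequalities for real and imaginary parts extends~\eqref{eq:second} to complex $\eta$.

\emph{Step 2: slow cutoffs.} Let $\chi(y)=e^{-\epsilon|y|}$ with $0<\epsilon\le1$. Then $|\chi(z)/\chi(y)-1|\le\epsilon|z-y|e^{|z-y|}$. For bounded $g$ and $\psi\in\{\phi',\phi''\}$, Young's inequality shows that the three functions
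\begin{equation}\label{eq:comm}
\chi\,(\psi*g),\qquad\psi*(\chi g),\qquad\chi^{-1}\bigl(\psi*(\chi^2g)\bigr)
\end{equation}
differ in $L^2$ by at most $C\epsilon\|\chi g\|$.

\emph{Step 3: if $k>2/e$, the amplitude is unstable.} Put $W=\|\chi v\|^2>0$ and $A_j=\int\chi^2(p')^2p^{-j}$. Since $p'=\phi''*v$, Step~2 and Plancherel's theorem give
\[
A_0\le(4/e^2+C\epsilon)W .
\]
In particular $\|\chi s\|+\|\chi s^2\|\le C\sqrt W$. Take $\eta=\chi^2v$ in~\eqref{eq:first}. By Step~2,
\[
2k^2W=\int\chi^2\bigl(2sp'-s^2(p-1)\bigr)+O(\epsilon W)=A_1+A_2+O(\epsilon W).
\]
Take $\eta=\chi v$ in~\eqref{eq:second}. Since $p'-s(p-1)=p'/p$, Step~2 gives
\[
A_3\le(k^2+C\epsilon)W .
\]
On the other hand,
\[
A_0+A_3-A_1-A_2=\int\chi^2(p')^2\Bigl(1-\frac1p\Bigr)^2\Bigl(1+\frac1p\Bigr)\ge0 .
\]
Hence $2k^2\le4/e^2+k^2+C\epsilon$. Letting $\epsilon\to0$ gives $k\le2/e$.

\emph{Step 4: if $k\le2/e$, a ripple is unstable.} Take $\eta(y)=\chi(y)e^{\mathrm i\sqrt2\,y}$ in~\eqref{eq:second}. Up to errors $O(\epsilon\|\chi\|)$ in $L^2$, we have $h=\mathrm i\sqrt2\,e^{-1}\eta$ and $h'=-2e^{-1}\eta$. Write $[g]=\int\chi^2g/\int\chi^2$. Then
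\[
k^2\ge e^{-2}\bigl[(4+2s^2)/p\bigr]-C\epsilon ,
\]
so $[1/p]\le1+C\epsilon$. Since $p-1$ is the derivative of the bounded function $\phi*v$, we also have $[p]=1+O(\epsilon)$. Therefore
\[
\bigl[(p-1)^2/p\bigr]=[p]-2+[1/p]\le C\epsilon .
\]
As $\epsilon$ is arbitrary, there are points $x_j$ with $\int_{x_j}^{x_j+1}(p-1)^2\to0$. By Lemma~\ref{lem:compact}(ii), a subsequence of $u(x_j+\cdot)$ converges to a flat ground state. Its observation density equals $1$ on $[0,1]$, and hence everywhere by analyticity. Its risk is constant, so by (G2) it is the zero function. This forces $k\ge k_c$, which contradicts $k\le2/e<k_c$.
\end{proof}

\subsection{The Staircase Structure}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(a)]
Fix $k_0\in(0,k_c)$. Take $M$ from Lemma~\ref{lem:apriori} for $\Theta=1$ and $k\in[k_0,k_c]$. Let $\mathcal G_k$ be the set of flat ground states bounded by $M$. It contains all the limits in Lemma~\ref{lem:compact}(i) with $\theta=0$, and so it is nonempty.

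\emph{Step 1: a minimal amplitude.} There is $\epsilon_1>0$ such that $\sup|u|>\epsilon_1$ for all $u\in\mathcal G_k$ and all $k\in[k_0,k_c)$. Otherwise, take $u_j\in\mathcal G_{k_j}$ tending uniformly to zero, with $k_j\to k$. The limit $0$ is a ground state, so $k=k_c>3/4$. Lemma~\ref{lem:decay}(ii) then gives $u_j\equiv0$ for large $j$. This is impossible, since $k_j<k_c$.

\emph{Step 2: forbidden intervals.} Call $y$ \emph{forbidden} for $(k,\Psi)$ if the graph of $k^2y^2+\Psi(y)$ lies strictly above one of its chords at $y$. A forbidden point does not minimize $k^2(x-y)^2+\Psi(y)$ for any $x$. By a finite cover, a compact interval of forbidden points stays forbidden under small changes of $k$ and small locally uniform changes of $\Psi$.

Every nonzero flat ground state has a forbidden interval. Indeed, by Proposition~\ref{prop:rigid}, $\id+u$ jumps at some $x$ from $y_-$ to $y_+$. The nonconstant analytic function $k^2(x-y)^2+\Psi_u(y)$ is minimal at both points. So all but finitely many points between them are forbidden.

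There is $\delta>0$ such that every $u\in\mathcal G_k$, $k\in[k_0,k_c)$, has a compact forbidden interval of length $\delta$. Otherwise take $u_j$ with no such interval of length $1/j$, translated so that $|u_j(0)|>\epsilon_1$. A subsequence converges to a nonzero ground state. A compact forbidden interval of the limit is then forbidden for $u_j$ with $j$ large, a contradiction.

\emph{Step 3: jumps of optimal controllers.} Fix $k\in[k_0,k_c)$. If no $R$ and $c$ worked, there would be $\sigma_j\to\infty$, points $|x_j|\le\sigma_j^2/j$, and optimal controllers $f_j$ with no jump of height at least $\delta$ in $[x_j-j,x_j+j]$. Pass to a limit $u\in\mathcal G_k$, and let $B$ be a compact forbidden interval of length $\delta$ for it. Translation changes $k^2y^2$ only by an affine function. So $x_j+B$ is forbidden for $(k,\Psi_j)$ when $j$ is large. By Fact~\ref{f:br} and Lemma~\ref{lem:apriori}, $f_j$ jumps over this interval at a bounded distance from $x_j$. This is a contradiction.

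\emph{Step 4: the number of pieces.} Let $F$ be as in Fact~\ref{f:br}. If $f$ is continuous at $x$ and $F'(f(x))\ne0$, then $f$ is a local inverse of $F$ and is analytic near $x$. If $f$ jumps at $x$, Rolle's theorem gives a zero of $F'$ in the skipped interval. So each point $x$ of nonanalyticity produces a zero of $F'$ in $[f(x-),f(x+)]$, and these intervals are disjoint.

Along any sequence with $\sigma_j\to\infty$ and $|x_j|\le c\sigma_j^2$, a subsequence of $F_j'(x_j+\cdot)$ converges locally uniformly in $\mathbb C$ to $1+\Psi_u''/(2k^2)$. This limit is not identically zero, because $\Psi_u$ is bounded on $\R$. By Hurwitz's theorem, the number of zeros in any fixed disc stays bounded. Together with Lemma~\ref{lem:apriori}, this gives $n$.
\end{proof}

\section{The Gain over Affine Control}\label{sec:gain}

\subsection{The Limiting Gain}

\begin{proposition}\label{prop:limit}
For every $k>0$, as $\sigma\to\infty$,
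\[
\Delta(k,\sigma)\to G(k)=\sup\bigl\{\langle i_u-k^2u^2\rangle:\ u\text{ bounded and periodic}\bigr\},
\]
where $i_u$ is computed with the flat weight.
\end{proposition}

\begin{proof}
For the weight $\phi_\tau$, the mean and variance of $N$ under $\E_z$ tend to $0$ and $1$, uniformly on $|z|\le\sigma^{3/2}$. The remaining $z$ are negligible by Lemma~\ref{lem:loc}(i), and $p_0-\phi_\tau\to0$ in $L^1$. So for each $M$, uniformly over $|u|\le M$,
\begin{equation}\label{eq:flat}
-\cE_\sigma(u)=\int(i_u-k^2u^2)\,\phi_\tau+o(1),
\end{equation}
with the flat $i_u$ on the right. Taking $u$ periodic gives $\liminf\Delta\ge G$.

For the converse, apply~\eqref{eq:flat} to $u=\bar u_\sigma$ with $\Theta=1$. On an interval $B$ of length $l\ge1$, comparison with $u^B$ in Lemma~\ref{lem:loc}(iii) gives $\int_B(i_u-k^2u^2)\le lG+C$. Partition $\R$ into such intervals. Replacing $\phi_\tau$ by its average on each of them changes it by $o(1)$ in $L^1$. With~\eqref{eq:trunc} this gives $\limsup\Delta\le G+C/l$. Let $l\to\infty$.
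\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}(a)]
\emph{Step 1: the sign of $G$.} For the flat weight, Cauchy--Schwarz gives $(p_u')^2/p_u\le p_u+p_u''$. So $\langle i_u\rangle\le\langle p_u\rangle=1$ for periodic $u$. Together with~\eqref{eq:per}, this yields $G(k)\le(1-k^2/k_c^2)_+$. If $k<k_c$, choose a bounded, compactly supported $u$ with $\cI(u)>k^2\cW(u)$. By Lemma~\ref{lem:loc}(iii), its periodic extension from $[-l,l]$ shows that $G(k)>0$ when $l$ is large.

\emph{Step 2: a critical ground state.} Take $k_j\uparrow k_c$ and $u_j\in\mathcal G_{k_j}$. These are nonzero, so by Lemma~\ref{lem:decay}(ii) we may translate them to have $|u_j(0)|>\epsilon_0$. A limit is a flat ground state $u$ for $k_c$ such that $S=\{|u|\ge\epsilon_0\}$ contains $0$.

\emph{Step 3: periodization.} Let $l\ge2$, and let $U$ be the component of $\{\dist(\cdot,S)<l\}$ that contains $0$. If $U$ is bounded, put $B=U$. Its endpoints are at distance $l$ from $S$, so Lemma~\ref{lem:decay}(i) and Cauchy--Schwarz give $\int|u|e_B\le Ce^{-\alpha l/4}$. If $U$ is unbounded, let $B\subset U$ be a bounded interval containing $[-1,1]$ with $|B|\ge e^{l}$. In both cases
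\[
\int|u|e_B\le Ce^{-\alpha l/4}|B| .
\]
Every subinterval of $U$ of length $2l+2$ contains the unit neighbourhood of a point of $S$, and $B\supset[-1,1]$. So $\int_Bu^2\ge c|B|/l$ by~\eqref{eq:mono}. Now~\eqref{eq:cacc} and Lemma~\ref{lem:loc}(iii) give, for $k<k_c$,
\[
G(k)\ge\frac1{|B|}\int_B\bigl(i_{u^B}-k^2u^2\bigr)\ge\frac{c\,(k_c^2-k^2)}{l}-Ce^{-\alpha l/4}.
\]
Choose $l=(8/\alpha)\log(1/(k_c-k))$.
\end{proof}

\subsection{The Exponential Regime}\label{sec:exp}

\begin{proof}[Proof of Theorems~\ref{thm:gain}(b) and~\ref{thm:shape}(b)]
Fix $k\in(k_c,2)$.

\emph{Step 1: the lower bound.} Suppose that $\kappa(\theta)>k$. Choose a bounded, compactly supported $u$ with $\cI(u)>k^2\cW(u)$ for the weight $e^{-\theta x}$. The weights $\phi_\tau(\theta\tau^2+\cdot)/\phi_\tau(\theta\tau^2)$ converge to this one. Use $u(\cdot-\theta\tau^2)$ in Lemma~\ref{lem:identity}. By Fatou's lemma, $\Delta\ge c\,\phi_\tau(\theta\tau^2)$ for large $\sigma$. Hence
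\begin{equation}\label{eq:lower}
\liminf_{\sigma\to\infty}\sigma^{-2}\log\Delta\ge-\tfrac12\theta_k^2 .
\end{equation}

\emph{Step 2: $\theta_k$ is finite.} Fix $R>0$. Take the weight $e^{-\theta x}$ and $u=(\theta/2+2R)\one_{[0,1]}$, and let $\theta\to\infty$. At $z=\theta/2+2R+t$ with $|t|\le R$, we have $p_0(z)=e^{-\theta z+\theta^2/2}\le e^{-\theta R}$. The unmoved states contribute at most $(\theta+1)p_0(z)$ to $p_u$ and to $|p_u'|$. The moved states contribute $\theta^{-1}(\phi(t)+o(1))$ to $p_u$ and $O(\theta^{-1})$ to $p_u'$. So $(\log(p_u/p_0))'=\theta+O(1)$ there, and
\[
\cI(u)\ge\theta\bigl(\Pr(|N|\le R)-o(1)\bigr),\qquad \cW(u)\le(\theta/2+2R)^2/\theta .
\]
Since $R$ is arbitrary, $\liminf_{\theta\to\infty}\kappa(\theta)\ge2>k$.

\emph{Step 3: the first departure from linearity.} Take $\Theta=\theta_k+1$ in~\eqref{eq:trunc}, and define
\[
r_\sigma=\min\bigl\{\Theta\sigma^2,\ \inf\{|x|:|u_\sigma(x)|>\epsilon_0\}\bigr\},\qquad
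u_\sigma^\circ=u_\sigma\one_{\{|x|<r_\sigma\}},\qquad T_\sigma=\int_{|x|\ge r_\sigma}\phi_\tau .
\]
The function $\vartheta$ is bounded on the support of $\bar u_\sigma$. So Lemma~\ref{lem:loc}(i) and~\eqref{eq:small} give $\cI(\bar u_\sigma)\le0.55\,\cW(u_\sigma^\circ)+CT_\sigma$. Also $k^2\sigma/\tau>0.56$, and $e^{-\Theta^2\sigma^2}\le T_\sigma$ for large $\sigma$. Thus~\eqref{eq:trunc} yields
\begin{equation}\label{eq:key}
\Delta+0.01\,\cW(u_\sigma^\circ)\le CT_\sigma .
\end{equation}

\emph{Step 4: locating the departure.} Let $\theta$ be the limit of $r_{\sigma_j}/\sigma_j^2$ along some sequence of optimal controllers with $\sigma_j\to\infty$. We show that $\theta>0$ and $\theta_k^-\le\theta\le\theta_k$. The last inequality follows from~\eqref{eq:lower} and~\eqref{eq:key}.

Since $\theta<\Theta$, there are points $x_j$ with $r_{\sigma_j}\le|x_j|\le r_{\sigma_j}+1$ and $|u_{\sigma_j}(x_j)|>\epsilon_0$. Replacing $f(x)$ by $-f(-x)$ if necessary, we may assume $x_j\ge0$. Lemma~\ref{lem:compact} gives a ground state $u$ for $(k,\theta)$ with $|u(0)|\ge\epsilon_0$. Lemma~\ref{lem:decay}(ii) excludes $\theta=0$.

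Because $\theta>0$, we have $T_{\sigma_j}\le C\phi_{\tau_j}(x_j)$. Then~\eqref{eq:key} and Fatou's lemma give $\int_{-\infty}^{-1}u^2e^{-\theta x}dx<\infty$. Since $u$ is bounded, $0<\cW(u)<\infty$ for the weight $e^{-\theta x}$. Condition (G1) with $\tilde u=u\one_{\{|x|>l\}}$ gives $k^2\int_{-l}^lu^2e^{-\theta x}dx\le\cI(u)$, as $i_{\tilde u}\ge0$. Letting $l\to\infty$ and using Fatou's lemma again,
\[
k^2\cW(u)\le\cI(u)\le\liminf_{l\to\infty}\cI(u\one_{[-l,l]})\le\kappa(\theta)^2\cW(u).
\]
So $\kappa(\theta)\ge k$, which implies $\theta\ge\theta_k^-$.

We have shown that $\theta_k>0$ for every $k\in(k_c,2)$, and hence also $\theta_k^->0$. Moreover $r_\sigma\ge(\theta_k^--o(1))\sigma^2$. Now~\eqref{eq:lower} and~\eqref{eq:key} prove Theorem~\ref{thm:gain}(b).

\emph{Step 5: smoothness.} Let $0<\theta<\theta'<\theta_k^-$. For $|x|\le\theta'\sigma^2$ and large $\sigma$, inequalities~\eqref{eq:mono} and~\eqref{eq:key} give
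\[
|u_\sigma(x)|^3\le\frac{CT_\sigma}{\phi_\tau(|x|+1)}\le e^{-c\sigma^2}.
\]
This is the closeness to $f_\tau$. It also shows that every local limit taken in this range is zero, and so has constant risk. By Lemma~\ref{lem:compact}, $F'\to1$ uniformly on $[-\theta'\sigma^2,\theta'\sigma^2]$. On $[-\theta\sigma^2,\theta\sigma^2]$ the controller is therefore the inverse of an analytic function with positive derivative.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For fixed $k$ and large variance, the scalar counterexample has four regimes. In the table, local minimality refers to the uniform norm, and the last column describes the interval $|x|\le c\sigma^2$. The instability in the first row is due to~\cite{Z}, and the last row to~\cite{LL}.
\begin{center}
\begin{tabular}{llll}
\hline
control weight & best linear controller & gain & optimal controllers\\
\hline
$k<2/e$ & unstable & order one & staircases\\
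$2/e<k<k_c$ & strict local minimum & order one & staircases\\
$k_c<k<2$ & strict local minimum & exponentially small & analytic, almost linear\\
$k\ge2$ & optimal & zero & linear\\
\hline
\end{tabular}
\end{center}
Away from $k=k_c$, signalling gives a nonvanishing gain exactly when optimal controllers quantize typical states. Several questions remain open.
\begin{itemize}
\item \emph{The value of $k_c$.} The two bounds in Theorem~\ref{thm:kc} do not match. We expect the lower one to be much closer to the truth.
\item \emph{Periodicity.} Is the supremum in Proposition~\ref{prop:limit} attained for every $k<k_c$? A nonzero periodic maximizer at $k_c$ would also remove the logarithm from Theorem~\ref{thm:gain}(a).
\item \emph{The exponent.} Continuity of $\theta_k$ on $(k_c,2)$ would make the two bounds of Theorem~\ref{thm:gain}(b) agree for every $k$.
\item \emph{Higher dimensions.} Proposition~\ref{prop:rigid} uses that the flat transport cost on the line is exactly quadratic in the target density. A vector version needs a different argument.
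\end{itemize}

\begin{thebibliography}{99}

\bibitem{AJ} A.~Ajorlou and A.~Jadbabaie. Slopey quantizers are locally optimal for Witsenhausen's counterexample. In \emph{Proc.\ 55th IEEE Conference on Decision and Control}, 2016.

\bibitem{CH} R.~G.~Casten and C.~J.~Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. \emph{J.\ Differential Equations}, 27:266--273, 1978.

\bibitem{CEP} S.~Chewi, K.~Eichinger, and A.-A.~Pooladian. Near-Lipschitz stability of the Kim--Milman flow map. arXiv:2606.23383.

\bibitem{ET} S.~R.~Etesami and B.~Touri. Witsenhausen's counterexample: The optimal controller is either linear or has no closed form. arXiv:2612.45026.

\bibitem{LL} Y.~Lu and T.~Li. Linear optimality in the Witsenhausen's counterexample. arXiv:2610.25853.

\bibitem{Ma} H.~Matano. Asymptotic behavior and stability of solutions of semilinear diffusion equations. \emph{Publ.\ Res.\ Inst.\ Math.\ Sci.}, 15:401--454, 1979.

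\bibitem{Mc} H.~P.~McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. \emph{Arch.\ Rational Mech.\ Anal.}, 21:343--367, 1966.

\bibitem{MS} S.~Mitter and A.~Sahai. Information and control: Witsenhausen revisited. In \emph{Learning, Control and Hybrid Systems}, pages 281--293. Springer, 1999.

\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.

\bibitem{Q} T.~Quartz, I.~O.~Shevchenko, H.~De~Sterck, and J.~Liu. Optimal transport, signaling structure and global bounds for Witsenhausen's counterexample. arXiv:2612.29310.

\bibitem{W} H.~S.~Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J.\ Control}, 6(1):131--147, 1968.

\bibitem{WV} Y.~Wu and S.~Verd\'u. Witsenhausen's counterexample: A view from optimal transport theory. In \emph{Proc.\ 50th IEEE Conference on Decision and Control and European Control Conference}, pages 5732--5737, 2011.

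\bibitem{Z} Q.~Zhu. From optimal transport to optimal quantization: A variational study of the Witsenhausen counterexample. arXiv:2609.18992.

\end{thebibliography}
\end{document}
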